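\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Blind deconvolution in multiplicative inverse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inverse regression with an unknown convolution kernel and without calibration data. An additive signal cannot be identified in this situation. We show that a signal which is a product of two functions of disjoint groups of variables behaves differently. Suppose that signal and kernel have compact support, and that the kernel is symmetric and its Fourier transform is a sufficiently smooth elliptic symbol of order $-\beta$. Suppose also that the first factor has $p$ variables and smoothness $s\ge1/2$, and that a marginal of the second factor has smoothness at most $\rho$ on every frequency band. Then the minimax integrated mean squared error for the first factor is of order
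\[
N^{-2s/(2s+2\beta+p)}+N^{-\bar s/(\bar s+\beta+\rho)},\qquad \bar s=\min\{s,2\}.
\]
The design density is bounded above and below on the observation window, and it may be unknown if the kernel is square integrable. For $s\le2$ the rate for a known kernel is therefore attainable if and only if $\rho\le p/2$. A single jump in a marginal of bounded variation is enough for this. The estimator also satisfies an oracle inequality, with leading constant arbitrarily close to one, relative to Fourier estimators which use the true kernel.
\end{abstract}

Keywords: inverse regression; blind deconvolution; multiplicative models; minimax rates; oracle property

Mathematical subject classification: Primary 62G08; Secondary 62C20, 62G20

\section{Introduction}\label{sec1}

Let $(\X_1,Y_1),\dots,(\X_N,Y_N)$ be independent identically distributed observations from the model
\begin{equation}\label{model}
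Y_k=g(\X_k)+\varepsilon_k,\qquad g(z)=(\psi*\theta)(z)=\int_{\R^d}\psi(z-t)\theta(t)\,dt,
\end{equation}
where the signal $\theta$ is to be estimated. If the convolution function $\psi$ is known and its Fourier transform decays with order $\beta$, a signal of smoothness $s$ can be recovered with squared error of order $N^{-2s/(2s+2\beta+d)}$ [see \cite{mair} and \cite{cavalier} for the general theory]. \cite{hbd} and \cite{bdh} reduced the influence of the dimension $d$ by assuming that $\theta$ is additive. The second paper uses the smooth backfitting method of \cite{mln} to dispense with the joint density of the predictor. It also names multiplicativity as the other customary structural assumption.

Both papers require $\psi$ to be known, and for additive signals this cannot be avoided. If $\mu$ is a finite signed measure, then $\mu*\theta$ is again additive and $(\psi*\mu)*\theta=\psi*(\mu*\theta)$. Thus the property which makes backfitting applicable, namely that convolution preserves additivity, also prevents the separation of $\theta$ from $\psi$. Convolution does not in general preserve products. This raises the question whether a multiplicative structure can replace the knowledge of $\psi$, and at what cost.

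Most statistical results for an unknown convolution function rely on additional data. These may be a sample from the error distribution [\cite{neumann}], a noisy observation of the operator [\cite{hoffmann}, \cite{delattre}], the image of a known test pattern [\cite{hallqiu}] or repeated measurements [\cite{livuong}]. Without such data, \cite{butucea} treat an unknown scale parameter, and \cite{delaigle} use the symmetry of the error together with a lack of symmetry of the target. In image analysis it is well known that sharp edges carry information about the blur [see \cite{qiu} and \cite{joshi}]. The closest work is that of \cite{gassiat} on density deconvolution. They show that a convolution of a product measure and a light-tailed measure with suitably dependent components determines both measures up to translation. Their target is the second measure, their classes are much larger than ours, and their rates are logarithmic. We are not aware of sharp polynomial rates for the estimation of a product from its convolution with a nonparametric unknown kernel.

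In the present paper we consider signals of the form
\begin{equation}\label{mult}
\theta(x_1,x_2)=\theta_1(x_1)\theta_2(x_2),\qquad x_1\in\R^p,\quad x_2\in\R^{d-p},\quad 1\le p<d,
\end{equation}
where $\theta_1$, $\theta_2$ and $\psi$ are all unknown. The case $p=1$ contains the fully multiplicative model. For $p=2$ and $d=3$ one may think of an image $\theta_1$ without any special structure, modulated by a profile $\theta_2$ in depth or time. We assume that the three functions have compact support and that $\psi$ is symmetric and ordinary smooth in the elliptic sense of Assumption (A2) below. We also assume that $\theta_1$ has smoothness $s\ge1/2$, and that a one-dimensional marginal of $\theta_2$ has energy at least of order $L^{-2\rho}$ at frequencies of order $L$. The design density is bounded above and below on a window containing the support of $g$, and it has to be known only if $\beta\le d/2$. Under these conditions we prove that the minimax risk for $\theta_1$ has the exact order
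\begin{equation}\label{rate}
r_N=N^{-\frac{2s}{2s+2\beta+p}}+N^{-\frac{\bar s}{\bar s+\beta+\rho}},\qquad \bar s=\min\{s,2\}.
\end{equation}
The first term is the rate when $\psi$ and $\theta_2$ are known, and the second is the cost of not knowing $\psi$. Neither exponent involves $d$, although $\psi$ is an unknown function of $d$ variables. For $s\le2$ and $\rho\le p/2$ there is no loss in the rate. In contrast to the usual theory for nuisance components, a rough factor $\theta_2$ makes the problem easier.

The estimator is constructed in Section \ref{sec2}. It removes the blur by a recursion over frequency bands and never estimates $\psi$. Section \ref{sec3} contains the minimax theorem and a data-driven choice of the bandwidth. In Section \ref{sec4} we give a finite sample comparison with estimators which know $\psi$. The proofs are collected in Section \ref{sec5}.

\section{Recursive fitting in blind inverse regression}\label{sec2}

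We normalize both factors by $\int\theta_1=\int\theta_2=1$, so that an unknown overall intensity is absorbed in $\psi$. Write $\Phi_h(\omega)=\int h(x)e^{i\omega^Tx}dx$ for the Fourier transform. For $w\in\R^p$ and $v\in\R$ put
\begin{align*}
a(w)&=\Phi_{\theta_1}(w),& H(w,v)&=\Phi_\psi(w,v,0,\dots,0),\\
b(v)&=\Phi_{\theta_2}(v,0,\dots,0),& G(w,v)&=\Phi_g(w,v,0,\dots,0).
\end{align*}
Then $G(w,v)=H(w,v)a(w)b(v)$ and $a(0)=b(0)=1$. Whenever $G(0,v)\ne0$, this gives
\begin{equation}\label{ratio}
\frac{G(w,v)}{G(0,v)}=a(w)\,\frac{H(w,v)}{H(0,v)}.
\end{equation}
For the kernels considered here the last quotient tends to one as $|v|\to\infty$. The high frequencies in the direction of $x_2$ therefore contain an almost unblurred, but very noisy, copy of $\theta_1$. The frequency $v=0$ provides an accurate but blurred copy. We connect the two through the bands
\[
B_L=\{v\in\R: L\le|v|\le2L\},\qquad L=1,2,4,\dots
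\]
Such numbers $L$ are called dyadic. Define
\begin{equation}\label{SL}
\begin{split}
S_L(w)&=\int_{B_L}G(w,v)\overline{G(0,v)}\,dv=a(w)T_L(w),\\
T_L(w)&=\int_{B_L}H(w,v)\overline{H(0,v)}\,|b(v)|^2dv.
\end{split}
\end{equation}
We give the frequency $v=0$ the index $1/2$, that is $S_{1/2}(w)=G(w,0)$ and $T_{1/2}(w)=H(w,0)$.

The estimator depends on a dyadic number $K$, which is an inverse bandwidth, and on integers $M\ge2$ and $m\ge3$. We set $\delta=3/(m-2)$ and $\Omega=[-2,2]^d$, and $A$ denotes the constant in the assumptions of Section \ref{sec3}. There are four steps.

\begin{itemize}
\item[(1)] From a subsample of size $n$ we form a signed measure $\hat g$ on $\Omega$. If the design density $f$ is known, $\hat g$ puts mass $Y_k/(nf(\X_k))$ at each point $\X_k\in\Omega$ of the subsample.

If $f$ is unknown, we use a number $\beta_0$ with $d/2<\beta_0\le\beta$. Divide $\Omega$ into $\lceil n^{1/(2\beta_0)}\rceil^d$ equal cubes. Let $\cV$ be the space of functions which vanish outside $\Omega$ and are polynomials of degree less than $\lceil\beta_0\rceil$ on each cube. If
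\begin{equation}\label{gram}
\|P\|_n^2:=\frac1n\sum_kP(\X_k)^2\ge\frac1{2A}\int P^2\qquad\text{for all }P\in\cV,
\end{equation}
the density of $\hat g$ is the least squares fit in $\cV$. Otherwise $\hat g=0$.

In both cases $\hat G(w,v)$ denotes the Fourier transform of $\hat g$ at $(w,v,0,\dots,0)$.

\item[(2)] For each dyadic $L\le K$ we reserve two subsamples of size
\[
n_L=\Big\lfloor\frac{1-2^{-\delta}}{2M}\Big(\frac LK\Big)^{\delta}N\Big\rfloor,
\]
all subsamples being disjoint. (If $n_1=0$ we set $\hat\theta_1=0$.) They yield estimates $\hat G'$ and $\hat G''$, and we put
\begin{equation}\label{raw}
\tilde S_L(w)=\int_{B_L}\hat G'(w,v)\overline{\hat G''(0,v)}\,dv.
\end{equation}
There remain $n_0\ge(1-1/M)N$ observations. From these we compute the starting value $\hat S_{1/2}(w)=\hat G(w,0)$.

\item[(3)] Let $M_L=\lceil M(K/L)^\delta\rceil$. We cut $[-L,L]^p$ into cubes of side $L/M_L$. For each dyadic $R$ with $L\le R<K$ we cut the shell $[-2R,2R]^p\setminus[-R,R]^p$ into cubes of side $R/M_L$. These cells form a partition $\cP_L$ of $[-K,K]^p$. For $L=1,2,4,\dots,K$ we calculate recursively
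\begin{equation}\label{recursion}
\hat S_L=\Pi_L\tilde S_L,
\end{equation}
where $\Pi_L$ is the orthogonal projection in the complex space $L^2([-K,K]^p)$ onto
\[
\big\{P\hat S_{L/2}:\ P\text{ is a polynomial of degree less than $m$ on each cell of }\cP_L\big\}.
\]
Each step thus consists of one linear least squares problem of bounded dimension per cell.

\item[(4)] The estimator $\hat\theta_1$ is the projection of the function
\begin{equation}\label{final}
x\longmapsto\operatorname{Re}\frac1{(2\pi)^p}\int_{|w|\le K/M}e^{-iw^Tx}\frac{\hat S_K(w)}{\tilde S_K(0)}\,dw
\end{equation}
onto the centred ball of radius $2^{p/2}A$ in $L^2(\R^p)$. If $\tilde S_K(0)=0$ we set $\hat\theta_1=0$.
\end{itemize}

\begin{rem}\label{rem1}\quad
\begin{itemize}
\item[(a)] Identification needs much less than our assumptions. If $\theta_2$ has compact support, then $b$ is analytic and has isolated zeros. By \eqref{ratio}, $g$ then determines $\theta_1$ within the class of all integrable kernels for which $H(w,v)/H(0,v)\to1$ as $v\to\infty$ for every $w$. This class contains $\Phi_\psi(\omega)=\exp(-|\omega|^\alpha)$ for $0<\alpha<2$. It excludes kernels of the form $\psi_1(x_1)\psi_2(x_2)$, such as the standard Gaussian kernel and the product Laplace kernel in the simulations of \cite{bdh}. This is natural, since convolution with such a kernel preserves \eqref{mult}.
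\item[(b)] One could use $\tilde S_K$ in place of $\hat S_K$ in \eqref{final}. This would mean estimating about $K^p$ coefficients from the noisiest band. The recursion uses the fact that the unknown quotient $S_L/S_{L/2}=T_L/T_{L/2}$ is smooth on the scale $L$. For fixed $M$ only a bounded number of coefficients is then taken from the band $B_K$, while the fine structure of $a$ comes from $v=0$.
\end{itemize}
\end{rem}

\section{Asymptotic properties}\label{sec3}

We fix numbers $s\ge1/2$, $\beta>0$, $\rho>0$, $A\ge1$ and an integer
\begin{equation}\label{mcond}
m>2+\frac{3(p+1)}{2\rho},
\end{equation}
and we write $\gamma=\beta+\rho$. The symbol $\|\cdot\|$ denotes the $L^2$-norm with respect to Lebesgue measure, and $\asymp$ means equality up to bounded factors. The assumptions are as follows.

\begin{itemize}
\item[(A1)] The errors satisfy $\E[\varepsilon_k|\X_k]=0$ and $\E[\varepsilon_k^2|\X_k]\le A$. The predictor has a density $f$ with $A^{-1}\le f\le A$ on $\Omega$. Either $f$ is known, or $\beta>d/2$ and a number $\beta_0\in(d/2,\beta]$ is known.
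\item[(A2)] The real function $\psi$ vanishes outside $[-1,1]^d$ and satisfies $\psi(-x)=\psi(x)$ and $\int|\psi|\le A$. For all $\omega\in\R^d$ and all multi-indices with $0\le|\alpha|\le m$,
\[
\Phi_\psi(\omega)\ge A^{-1}(1+|\omega|)^{-\beta},\qquad|\partial^\alpha\Phi_\psi(\omega)|\le A(1+|\omega|)^{-\beta-|\alpha|}.
\]
\item[(A3)] The real functions $\theta_1$ and $\theta_2$ vanish outside $[-1,1]^p$ and $[-1,1]^{d-p}$, respectively. They are bounded in absolute value by $A$ and have integral one.
\item[(A4)] If $s<2$, then $\int_{|w|>R}|a(w)|^2dw\le AR^{-2s}$ for all $R\ge1$. If $s\ge2$, then $\int|w|^{2s}|a(w)|^2dw\le A$.
\item[(A5)] $\int_{B_L}|b(v)|^2dv\ge A^{-1}L^{-2\rho}$ for all dyadic $L$.
\end{itemize}
The set of all triples $(\theta_1,\theta_2,\psi)$ satisfying (A2)--(A5) is denoted by $\mathcal C$.

\begin{rem}\label{remex}
We illustrate the assumptions by examples, in each of which $A$ has to be sufficiently large.
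\begin{itemize}
\item[(a)] Let $\psi_\beta$ be the probability density with Fourier transform $(1+|\omega|^2)^{-\beta/2}$. For $\beta=2$ this is the multivariate Laplace density. Let $\chi_0\ne0$ be nonnegative, even and infinitely differentiable with small support, and let $\psi$ be a positive multiple of $(\chi_0*\chi_0)\psi_\beta$. Then $\Phi_\psi$ is the convolution of $\Phi_{\psi_\beta}$ with a nonnegative Schwartz function. Hence (A2) follows from
\[
(1+|\xi|)^{-1}\le\frac{1+|\omega-\xi|}{1+|\omega|}\le1+|\xi|.
\]
Invertible linear changes of variables and finite mixtures give anisotropic examples, as long as the support stays in $[-1,1]^d$. Under (A2), the condition $\beta>d/2$ means that $\psi$ is square integrable.
\item[(b)] Assumption (A4) describes a ball in the Besov space $B^s_{2,\infty}$ for $s<2$ and a Sobolev ball for $s\ge2$. The case $s=1/2$ includes bounded functions of bounded variation, and hence images with edges.
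\item[(c)] Suppose that the first marginal of $\theta_2$ has bounded variation on $\R$ and at least one jump. Then $|b(v)|=|\Phi_\nu(v)|/|v|$ for a finite signed measure $\nu$ with an atom. By Wiener's theorem [see \cite{katznelson}],
\[
\frac1{2T}\int_{-T}^T|\Phi_\nu|^2\longrightarrow\sum_x\nu(\{x\})^2>0.
\]
Since $b$ is analytic, no band has zero energy. It follows that $\int_{B_L}|b|^2\asymp L^{-1}$, so (A5) holds with $\rho=1/2$. The estimator uses neither the position nor the height of the jump.
\item[(d)] For arbitrary $\rho>0$ let $\chi$ be an even, infinitely differentiable probability density supported in $[-1/2,1/2]$. Let $t_\rho$ be the bounded probability density proportional to
\[
\chi(y)\Big(1+(1-2^{-\rho})\sum_{j\ge0}2^{-j\rho}\cos(3\cdot2^{j-1}y)\Big).
\]
Its Fourier transform is a sum of translates of $\Phi_\chi$ with summable weights. Two of them are centred at $\pm3L/2$ and have weight proportional to $L^{-\rho}$. All other centres have distance at least $L/4$ from $B_L$. The rapid decay of $\Phi_\chi$ and analyticity therefore give $\int_{B_L}|\Phi_{t_\rho}|^2\asymp L^{-2\rho}$ for all dyadic $L$.
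\end{itemize}
\end{rem}

The following theorem is the main result of the paper. Recall the definition of $r_N$ in \eqref{rate}.

\begin{theorem}\label{theo1}
Consider the model defined by \eqref{model} and \eqref{mult}. Let $s\ge1/2$ and assume \eqref{mcond} and {\rm(A1)}.
\begin{itemize}
\item[\rm(a)] If $M=2$ and $K\asymp N^{1/(2\bar s+2\gamma)}$, the estimator of Section \ref{sec2} satisfies
\[
\sup_{\mathcal C}\E\|\hat\theta_1-\theta_1\|^2\le Cr_N.
\]
The constant $C$ does not depend on $N$ or on the distributions in {\rm(A1)}.
\item[\rm(b)] Suppose that the errors are independent of the predictors and $\mathcal N(0,\sigma^2)$ distributed with $\sigma>0$. There is a constant $A_0=A_0(d,p,s,\beta,\rho,m)$ such that for $A\ge A_0$
\[
\liminf_{N\to\infty}\ r_N^{-1}\inf_{\bar\theta_1}\sup_{\mathcal C}\E\|\bar\theta_1-\theta_1\|^2>0.
\]
The infimum extends over all estimators, including those which know $f$ and $\theta_2$.
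\end{itemize}
\end{theorem}

\begin{rem}\label{remoracle}
The proof also shows that $N^{-2s/(2s+2\beta+p)}$ is the minimax rate if both $\psi$ and $\theta_2$ are known. This oracle rate is consequently attainable over $\mathcal C$ if and only if
\begin{equation}\label{iff}
s(\beta+\rho)\le\bar s(\beta+p/2).
\end{equation}
For $s\le2$ this is the condition $\rho\le p/2$, which does not involve $\beta$. Smoothness of $\theta_1$ beyond two derivatives does not reduce the second term in \eqref{rate}. The exponent of that term tends to zero as $\rho\to\infty$, so no polynomial rate holds for all classes defined by (A2)--(A4) alone.
\end{rem}

The bandwidth in Theorem \ref{theo1} depends on $\beta$, which is a feature of the unknown kernel. This can be avoided if the order in (A5) is exact, as it is in Remark \ref{remex}(c) and (d). Split the first half of the sample into two equal parts, and let $\hat E_L$ be the real number obtained from these parts by formula \eqref{raw} with $w=0$. Define
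\begin{equation}\label{Khat}
\hat K=\min\{L\text{ dyadic}:\ N\hat E_L\le L^{2\bar s}\}.
\end{equation}

\begin{theorem}\label{theo2}
Let $s\ge1/2$ and assume \eqref{mcond} and {\rm(A1)--(A5)}. Assume in addition that $\int_{B_L}|b|^2\le AL^{-2\rho}$ for all dyadic $L$. Let $\hat\theta_1$ be calculated from the second half of the sample with $M=2$ and $K=\hat K$, and let $\hat\theta_1=0$ if the set in \eqref{Khat} is empty. Then $\E\|\hat\theta_1-\theta_1\|^2\le Cr_N$, uniformly under these assumptions.
\end{theorem}

In the fully multiplicative model the factors can be used to deblur each other, and the whole signal is recovered.

\begin{corr}\label{corr1}
Let $\theta(x)=\vartheta_1(x_1)\cdots\vartheta_d(x_d)$ with $d\ge2$, and assume {\rm(A1)}, {\rm(A2)} and \eqref{mcond} with $p=1$. Suppose that every factor satisfies the conditions on $\theta_1$ in {\rm(A3)} and {\rm(A4)} with $s\ge1/2$, and that the Fourier transforms of two specified factors satisfy {\rm(A5)}. Then there is an estimator $\hat\theta$, not depending on $\psi$, such that
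\[
\E\|\hat\theta-\theta\|^2\le C\big(N^{-2s/(2s+2\beta+1)}+N^{-\bar s/(\bar s+\beta+\rho)}\big).
\]
For $s=\rho=1/2$ the bound is $CN^{-1/(2\beta+2)}$, which is the one-dimensional deconvolution rate for smoothness $1/2$. This case covers factors of bounded variation, two of which have a jump.
\end{corr}

\section{Finite sample properties}\label{sec4}

The upper bounds of Section \ref{sec3} follow from a non-asymptotic comparison with estimators which know $\psi$. For a bounded filter $\lambda$ with compact support, define $\tilde\theta_\lambda$ by
\begin{equation}\label{oracle}
\Phi_{\tilde\theta_\lambda}(w)=\lambda(w)\frac{\hat S_{1/2}(w)}{H(w,0)}.
\end{equation}
Here $H(\cdot,0)$ is the Fourier transform of the marginal of $\psi$. Thus \eqref{oracle} is the counterpart, for model \eqref{mult}, of the smoothed Fourier inversion in \cite{hbd} and \cite{bdh}. Let $\mathcal L$ be the set of real filters which are constant on the cells of $\cP_1$ and vanish outside $[-K,K]^p$. Blockwise constant filters are a standard benchmark when the operator is known [see \cite{cavtsy}].

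\begin{theorem}\label{theo3}
Assume \eqref{mcond} and {\rm(A1)--(A5)}. There is a constant $C$, depending only on $d,p,s,\beta,\rho,m,A$ and, if it is used, $\beta_0$, with the following property. For all $N$, all dyadic $K$ and all integers $M\ge2$ such that $n_1\ge1$,
\begin{align*}
\big(\E\|\hat\theta_1-\theta_1\|^2\big)^{1/2}\le{}&\Big(1+\frac CM\Big)\inf_{\lambda\in\mathcal L}\big(\E\|\tilde\theta_\lambda-\theta_1\|^2\big)^{1/2}\\
&+CM^{p+1}\Big(K^{-\bar s}+\frac{K^\gamma}{\sqrt N}+\frac{K^{2\gamma+1/2}}N\Big).
\end{align*}
\end{theorem}

If the inequality \eqref{iff} is strict, the second line is negligible for suitable $K$ and $M$. An example is an image ($p=2$, $s\le2$) modulated by a profile with a jump ($\rho=1/2$).

\begin{corr}\label{corr2}
Let $s\ge1/2$, assume \eqref{mcond} and {\rm(A1)} with known $f$, and suppose that \eqref{iff} holds with strict inequality. Let $\Lambda$ be a real Lipschitz function with compact support which equals one near the origin. Denote by $\theta^{\rm or}_1$ the estimator \eqref{oracle} calculated from all $N$ observations with $\lambda(w)=\Lambda(hw)$ and $h\asymp N^{-1/(2s+2\beta+p)}$. If $M=\lceil\log N\rceil$ and $K\asymp N^{1/(2\bar s+2\gamma)}$, then uniformly over $\mathcal C$
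\[
\big(\E\|\hat\theta_1-\theta_1\|^2\big)^{1/2}\le\big(\E\|\theta_1^{\rm or}-\theta_1\|^2\big)^{1/2}+o\big(N^{-s/(2s+2\beta+p)}\big).
\]
\end{corr}

\section{Appendix: Proofs}\label{sec5}

The letters $c$ and $C$ denote positive constants which may change from line to line. They do not depend on $N,K,L,M$ or on the element of $\mathcal C$. Norms of functions of $w$ include the factor $(2\pi)^{-p/2}$, so that $\|a\|=\|\theta_1\|\le2^{p/2}A$. By (A2) and (A3), the function $g$ is bounded by $A^3$ and vanishes outside $\Omega$. Assumption (A4) implies
\begin{equation}\label{smooth}
\big\|a(w)\min\{1,|w|/R\}^2\big\|\le CR^{-\bar s}\qquad(R\ge1).
\end{equation}
For $s\ge2$ this follows from $\int|w|^4|a|^2\le C$. For $s<2$ the shell $r<|w|\le2r$ contributes at most $C\min\{1,r/R\}^4r^{-2s}$ to the squared norm, and the unit ball at most $CR^{-4}$. Summation over dyadic $r$ gives \eqref{smooth}.

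\subsection{Auxiliary results}

\begin{lemma}\label{lem1}
The measure $\hat g$ of Step {\rm(1)} satisfies, for every continuous $\varphi:\Omega\to\mathbb C$,
\begin{equation}\label{white}
\E\Big|\int\varphi\,d\hat g-\int\varphi g\Big|^2\le\frac Cn\int_\Omega|\varphi|^2.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\varphi$ is real. If $f$ is known, $\int\varphi\,d\hat g$ is unbiased and its variance is at most $n^{-1}\int_\Omega\varphi^2(g^2+A)/f$. This proves \eqref{white}.

Now let $f$ be unknown. Put $k=\lceil\beta_0\rceil$, and let $\ell\asymp n^{-1/(2\beta_0)}$ be the side of the cubes. By (A2) we have $\int(1+|\omega|)^{2\beta_0}|\Phi_g|^2\le C$. Split $g$ at the frequency $1/\ell$. The high frequency part has norm at most $C\ell^{\beta_0}$. The derivatives of order $k$ of the low frequency part have norm at most $C\ell^{\beta_0-k}$. By the Bramble--Hilbert lemma [see \cite{brenner}], the $L^2$-distance of a function on a cube of side $\ell$ from the polynomials of degree less than $k$ is at most $C\ell^k$ times the norm of its derivatives of order $k$. Hence there is $P_0\in\cV$ with $\|g-P_0\|^2\le C/n$.

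Let $\mathcal E$ be the event \eqref{gram}. On each cube choose an orthonormal basis of the polynomials with respect to Lebesgue measure. The product of two basis functions is bounded by $C\ell^{-d}$ and has variance at most $C\ell^{-d}$. The expected Gram matrix of each cube has fixed size, and its eigenvalues are at least $1/A$. Bernstein's inequality, applied to all entries, gives
\[
\mathbb P(\mathcal E^c)\le C\ell^{-d}\exp(-cn\ell^d)\le C/n,
\]
because $n\ell^d\asymp n^{1-d/(2\beta_0)}$ is a positive power of $n$. The contribution of $\mathcal E^c$ to \eqref{white} is therefore of the required size.

On $\mathcal E$ the fit equals $\pi g+\pi\varepsilon$, where $\pi$ is the empirical projection onto $\cV$. We have $\|\pi g-P_0\|^2\le2A\|g-P_0\|_n^2$, and the expectation of the right hand side is at most $C/n$. The term $\int\varphi(\pi g-g)$ is thus controlled by the Cauchy--Schwarz inequality. By \eqref{gram}, the functional $P\mapsto\int\varphi P$ on $\cV$ is represented in the empirical inner product by some $q\in\cV$ with $\|q\|_n^2\le2A\int_\Omega\varphi^2$. Consequently $\int\varphi\,\pi\varepsilon=n^{-1}\sum_kq(\X_k)\varepsilon_k$ has conditional second moment at most $Cn^{-1}\int_\Omega\varphi^2$.
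\end{proof}

Since $\Omega$ is bounded, Lemma \ref{lem1} and Plancherel's identity give
\begin{align}
\E|(\hat G-G)(w,v)|^2&\le C/n,\label{n1}\\
\E\Big|\iint\phi(w,v)(\hat G-G)(w,v)\,dw\,dv\Big|^2&\le C\|\phi\|^2/n,\label{n2}\\
\E\Big|\int\phi(v)(\hat G-G)(0,v)\,dv\Big|^2&\le C\|\phi\|^2/n\label{n3}
\end{align}
for all non-random square integrable functions $\phi$ with compact support.

For $L\in\{1/2,1,2,4,\dots\}$ define $E_L=T_L(0)$ and $Q_L=T_L/E_L$. For dyadic $L$, Assumptions (A2) and (A5) yield
\begin{equation}\label{energy}
E_L=S_L(0)=\int_{B_L}|G(0,v)|^2dv\ge cL^{-2\gamma}.
\end{equation}

\begin{lemma}\label{lem2}
Let $\tilde S_L$ be calculated from two independent subsamples of size $n$, and put
\[
\sigma_L^2(n)=\frac{L^{2\gamma}}n+\frac{L^{4\gamma+1}}{n^2}.
\]
Then, for every non-random $\phi$ with compact support and $\|\phi\|=1$,
\[
\E\Big|\int\phi\,(\tilde S_L-S_L)\Big|^2\le CE_L^2\sigma_L^2(n),\qquad\E|\tilde S_L(0)-E_L|^2\le CE_L^2\sigma_L^2(n).
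\]
\end{lemma}

\begin{proof}
We use the decomposition
\begin{align*}
(\tilde S_L-S_L)(w)={}&\int_{B_L}(\hat G'-G)(w,v)\overline{\hat G''(0,v)}\,dv\\
&+\int_{B_L}G(w,v)\overline{(\hat G''-G)(0,v)}\,dv
\end{align*}
and integrate it against $\phi$. For the first term we condition on the second subsample and apply \eqref{n2}, followed by \eqref{n1}. This bounds the second moment by
\[
\frac Cn\,\E\int_{B_L}|\hat G''(0,v)|^2dv\le\frac Cn\Big(E_L+\frac Ln\Big).
\]
By (A2) we have $H(w,v)\le CH(0,v)$, and hence $|\int\phi(w)G(w,v)dw|\le C\|a\|\,|G(0,v)|$. By \eqref{n3}, the second term therefore has second moment at most $CE_L/n$. The first assertion now follows from \eqref{energy}. For the second we put $w=0$ in the decomposition and apply \eqref{n3} to both terms, which gives the same two bounds.
\end{proof}

\begin{lemma}\label{lem3}
For $L\in\{1/2,1,2,\dots\}$ the function $Q_L$ is positive and even, and
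\begin{equation}\label{Q}
Q_L(w)\asymp(1+|w|/L)^{-\beta},\qquad|\partial^\alpha Q_L(w)|\le C\frac{Q_L(w)}{(L+|w|)^{|\alpha|}}\quad(|\alpha|\le m).
\end{equation}
For dyadic $L\le K$ and every cell $I\in\cP_L$,
\begin{equation}\label{osc}
\sup_IT_L\le e^{C/M_L}\inf_IT_L.
\end{equation}
Moreover, with $\mu_L=T_L/T_{L/2}$, there is a function $P_L$ which is a polynomial of degree less than $m$ on each cell of $\cP_L$ and satisfies
\begin{equation}\label{taylor}
\Big|\frac{P_L(w)}{\mu_L(w)}-1\Big|\le C\min\Big\{\frac{|w|}L,\frac1{M_L}\Big\}^m,\qquad w\in[-K,K]^p.
\end{equation}
\end{lemma}

\begin{proof}
For $L=1/2$ the first statement follows directly from (A2). For $L\ge1$, $Q_L(w)$ is the average of $H(w,v)/H(0,v)$ with respect to the symmetric probability density proportional to $|G(0,v)|^2$ on $B_L$. On this band $1+|(w,v)|\asymp L+|w|$, so \eqref{Q} follows from (A2). The identity $H(-w,v)=H(w,-v)$ shows that $Q_L$ is even.

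Let $w_I$ be the point of the closure of $I$ which is nearest to the origin. By construction the diameter of $I$ is at most $\sqrt p\,(L+|w_I|)/M_L$. On $I$ we have $|\nabla\log T_L|\le C/(L+|w_I|)$, which gives \eqref{osc}.

The quotient rule and \eqref{Q} show that $|\partial^\alpha\mu_L(w)|\le C\mu_L(w)(L+|w|)^{-|\alpha|}$ for $|\alpha|\le m$. In particular $\sup_I\mu_L\le C\inf_I\mu_L$. On $I$ let $P_L$ be the Taylor polynomial of $\mu_L$ of degree $m-1$ at $w_I$. Then
\[
|P_L(w)-\mu_L(w)|\le C\mu_L(w)\Big(\frac{|w-w_I|}{L+|w_I|}\Big)^m.
\]
The distance $|w-w_I|$ is at most the diameter of $I$. Since $I$ is convex, it is also at most $|w|$. This proves \eqref{taylor}.
\end{proof}

\subsection{Proof of Theorem \ref{theo3}}

Fix $\lambda\in\mathcal L$, and let $\|\cdot\|_K$ be the norm restricted to $[-K,K]^p$. We define
\[
u_{1/2}=\lambda\hat S_{1/2}/T_{1/2},\qquad u_L=\hat S_L/T_L\quad(L\ge1),\qquad e_L=\|u_L-a\|_K.
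\]
Note that $e_{1/2}\le\|\tilde\theta_\lambda-\theta_1\|$. We also put
\[
\nu_L=\Big\|\frac{\Pi_L(\tilde S_L-S_L)}{T_L}\Big\|_K,\qquad W=\frac{\tilde S_K(0)}{E_K},\qquad\kappa=\frac{K^\gamma}{\sqrt N}+\frac{K^{2\gamma+1/2}}N.
\]
By \eqref{mcond} the number $\tau=\rho-(p+1)\delta/2$ is positive, and in particular $\delta<\rho$. The proof rests on three statements, the first two of which hold for all dyadic $L\le K$:
\begin{align}
e_L&\le e^{C/M_L}e_{L/2}+C\frac LK\,K^{-\bar s}+\nu_L,\label{s1}\\
(\E\nu_L^2)^{1/2}&\le CM^{p+1}(L/K)^{\tau}\kappa,\label{s2}\\
\|\hat\theta_1-\theta_1\|&\le(1+C/M)\,e_K+CM^2K^{-\bar s}+CM|W-1|.\label{s3}
\end{align}
To see that they suffice, note that $\sum_L1/M_L\le C/M$. Iterating \eqref{s1} therefore gives
\[
e_K\le(1+C/M)\,e_{1/2}+CK^{-\bar s}+C\sum_L\nu_L.
\]
Lemma \ref{lem2} shows that $\E|W-1|^2\le C\sigma_K^2(n_K)\le CM^2\kappa^2$. We insert these bounds in \eqref{s3}, and use Minkowski's inequality and \eqref{s2}. Taking the infimum over $\lambda$ yields the theorem.

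\medskip\noindent\textbf{\emph{Proof of \eqref{s1}:}}
The function $F=P_LT_{L/2}u_{L/2}$ belongs to the range of $\Pi_L$. For $L\ge2$ it equals $P_L\hat S_{L/2}$. For $L=1$ it equals $(\lambda P_1)\hat S_{1/2}$, and $\lambda$ is constant on the cells of $\cP_1$. Consequently
\[
\hat S_L-S_L=\Pi_L(\tilde S_L-S_L)+(\mathrm{Id}-\Pi_L)(F-S_L).
\]
The operator $\mathrm{Id}-\Pi_L$ acts separately on each cell, and it is a contraction there. After division by $T_L$ we obtain from \eqref{osc}
\[
e_L\le\nu_L+e^{C/M_L}\Big\|\frac{F-S_L}{T_L}\Big\|_K,
\]
where
\[
\frac{F-S_L}{T_L}=\frac{P_L}{\mu_L}(u_{L/2}-a)+\Big(\frac{P_L}{\mu_L}-1\Big)a.
\]
By \eqref{taylor}, the first summand has norm at most $(1+C/M_L)e_{L/2}$. For the second we use \eqref{taylor}, \eqref{smooth}, $M_L^{m-2}\ge(K/L)^3$ and $\bar s\le2$. Its norm is at most
\[
\frac C{M_L^{m-2}}\big\|a(w)\min\{1,|w|/L\}^2\big\|\le C\Big(\frac LK\Big)^3L^{-\bar s}\le C\frac LK\,K^{-\bar s}.
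\]

\medskip\noindent\textbf{\emph{Proof of \eqref{s2}:}}
The projection $\Pi_L$ is determined by the subsamples used for the starting value and the lower bands. It is therefore independent of $\tilde S_L$. On each cell its range has dimension at most $m^p$. We condition on $\Pi_L$ and apply Lemma \ref{lem2} to an orthonormal basis of this range. The central cube and each shell contain at most $(4M_L)^p$ cells, so \eqref{Q} and $\beta>0$ give
\[
\E\nu_L^2\le C\sigma_L^2(n_L)\sum_{I\in\cP_L}\sup_IQ_L^{-2}\le C\sigma_L^2(n_L)\,M_L^p\,(K/L)^{2\beta}.
\]
Write $x=K/L\ge1$. Then $M_L\le2Mx^\delta$, and $n_1\ge1$ implies $n_L\ge cN/(Mx^\delta)$. Hence
\[
\E\nu_L^2\le CM^{p+2}\Big(x^{(p+1)\delta-2\rho}\frac{K^{2\gamma}}N+x^{(p+2)\delta-2\beta-4\rho-1}\frac{K^{4\gamma+1}}{N^2}\Big).
\]
The first exponent of $x$ equals $-2\tau$, and the second is smaller because $\delta<\rho$. This proves \eqref{s2}.

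\medskip\noindent\textbf{\emph{Proof of \eqref{s3}:}}
The function $Q_K$ is even and $Q_K(0)=1$, so \eqref{Q} implies $|Q_K(w)-1|\le C|w|^2/K^2$. Let $Z=\hat S_K/E_K=Q_Ku_K$ on $\{|w|\le K/M\}$ and $Z=0$ elsewhere. On this ball $Z-a=Q_K(u_K-a)+(Q_K-1)a$. Outside of it we have $1\le M^2\min\{1,|w|/K\}^2$. By \eqref{smooth} it follows that
\[
\|Z-a\|\le(1+C/M^2)\,e_K+CM^2K^{-\bar s}.
\]
Taking the real part and projecting onto the ball in Step (4) do not increase the distance to $\theta_1$. If $|W-1|\le1/M$, we thus obtain
\[
\|\hat\theta_1-\theta_1\|\le\|Z/W-a\|\le(1-1/M)^{-1}\big(\|Z-a\|+|W-1|\,\|a\|\big).
\]
Otherwise $\|\hat\theta_1-\theta_1\|\le C\le CM|W-1|$. In both cases \eqref{s3} holds. \qed

\subsection{Proofs of the remaining upper bounds}

\noindent\textbf{\emph{Proof of Theorem \ref{theo1}(a):}}
The loss is bounded, so we may assume that $N$ is large. Then $n_1\ge1$, because $K^\delta\le K^\gamma\le CN^{1/2}$. As $N\asymp K^{2\bar s+2\gamma}$ and $\bar s\ge1/2$,
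\begin{equation}\label{kappa}
\kappa\le C(K^{-\bar s}+K^{1/2-2\bar s})\le CK^{-\bar s}.
\end{equation}
For dyadic $J\le K$ the indicator $\lambda$ of $[-J,J]^p$ belongs to $\mathcal L$. By (A2), (A4) and \eqref{n1},
\begin{equation}\label{cutoff}
\E\|\tilde\theta_\lambda-\theta_1\|^2\le C\big(J^{-2s}+J^{2\beta+p}/N\big).
\end{equation}
Choose a dyadic $J_N\asymp N^{1/(2s+2\beta+p)}$ and put $J=\min\{J_N,K\}$. Then \eqref{cutoff} is at most $C(J_N^{-2s}+K^{-2\bar s})\le Cr_N$, and Theorem \ref{theo3} gives the assertion. The bound \eqref{cutoff} itself does not require $J\le K$. With $J=J_N$ it gives the upper bound for known $\psi$ in Remark \ref{remoracle}. \qed

\medskip\noindent\textbf{\emph{Proof of Theorem \ref{theo2}:}}
We now have $c_1L^{-2\gamma}\le E_L\le c_2L^{-2\gamma}$ with positive constants $c_1,c_2$. Let $K_*$ be the smallest dyadic number with $K_*^{2\bar s+2\gamma}\ge2c_2N$. Consider the event that $|\hat E_L/E_L-1|\le1/2$ for all dyadic $L\le K_*$. By Lemma \ref{lem2}, Chebyshev's inequality and \eqref{kappa}, its complement has probability at most
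\[
C\sum_{L\le K_*}\sigma_L^2(N)\le CK_*^{-2\bar s}\le Cr_N.
\]
Since the loss is bounded, the complement contributes $O(r_N)$ to the risk. On the event itself we have $\hat K\le K_*$ and $\hat K^{2\bar s+2\gamma}\ge c_1N/2$. Theorem \ref{theo1}(a) then applies conditionally on the first half of the sample. \qed

\medskip\noindent\textbf{\emph{Proof of Corollary \ref{corr1}:}}
For each $j$ choose $l\ne j$ such that $\vartheta_l$ satisfies (A5), and order the coordinates so that $x_j$ and $x_l$ come first. Theorem \ref{theo1}(a), with $p=1$ and $A^d$ in place of $A$, provides an estimator $\hat\vartheta_j$ with the stated rate. All factors and their estimators are bounded in $L^2$. For $\hat\theta(x)=\prod_j\hat\vartheta_j(x_j)$, a telescoping sum therefore gives $\|\hat\theta-\theta\|\le C\sum_j\|\hat\vartheta_j-\vartheta_j\|$. \qed

\medskip\noindent\textbf{\emph{Proof of Corollary \ref{corr2}:}}
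Strict inequality in \eqref{iff} means that $K^{-\bar s}/h^s$ tends to zero like a power of $N$. By \eqref{kappa}, the remainder in Theorem \ref{theo3} is then $o(h^s)$. Since $\bar s\le s$, we also have $Kh\to\infty$.

Let $\lambda^*\in\mathcal L$ take the value $\Lambda(hw_I)$ on the cell $I\in\cP_1$. This cell has diameter at most $\sqrt p\,(1+|w_I|)/M$. For large $N$ the difference $\lambda^*-\lambda$ is therefore bounded by $C/M$ and vanishes outside an annulus $c/h\le|w|\le C/h$. As in \eqref{cutoff} we obtain
\[
\E\|\tilde\theta_{\lambda^*}-\tilde\theta_\lambda\|^2\le CM^{-2}h^{2s},\qquad\E\|\tilde\theta_\lambda-\theta_1\|^2\le Ch^{2s}.
\]
Finally, since $f$ is known, $\tilde\theta_\lambda$ and $\theta_1^{\rm or}$ have the same bias, and their integrated variances differ by the factor $N/n_0\le(1-1/M)^{-1}$. The assertion follows from Theorem \ref{theo3}, because $M\to\infty$. \qed

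\subsection{Proof of Theorem \ref{theo1}(b)}

For Gaussian errors, the Kullback--Leibler divergence between the laws of the sample under two regression functions $g$ and $g'$ supported in $\Omega$ is
\begin{equation}\label{KL}
\frac N{2\sigma^2}\int(g-g')^2f\le CN\int|\Phi_g-\Phi_{g'}|^2.
\end{equation}
We start from the following triple, in the notation of Remark \ref{remex}. Let $\psi$ be the kernel from part (a), with support in $[-1/2,1/2]^d$. Let $\theta_2=t_\rho\otimes\chi\otimes\dots\otimes\chi$. Let $\theta_1=t_s\otimes\chi\otimes\dots\otimes\chi$ if $s<2$, and $\theta_1=\chi\otimes\dots\otimes\chi$ if $s\ge2$. This triple satisfies (A2)--(A5) with some constant, and in addition
\begin{equation}\label{tail}
\int_{|z|>R}|\Phi_{\theta_2}(z)|^2dz\le CR^{-2\rho}\qquad(R\ge1).
\end{equation}
The perturbations below change the constant in (A2)--(A5) by a factor which does not depend on $N$. This determines $A_0$. The functions $f$ and $\theta_2$ are never changed. We treat the two terms of $r_N$ separately.

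\medskip\noindent\textbf{\emph{The term $N^{-\bar s/(\bar s+\gamma)}$:}}
We move a narrow additional blur from the kernel to the first factor. Let $\eta(w)=|w|^2\prod_{j=1}^p\Phi_\chi(w_j)$. This is the Fourier transform of an even, infinitely differentiable function with compact support. For some $c_0>0$,
\[
|\eta(w)|\le C\min\{1,|w|\}^2\quad\text{for all }w,\qquad\eta(w)\ge|w|^2/2\quad\text{for }|w|\le c_0.
\]
Fix an integer $k>\gamma$. Let $\zeta$ be the Fourier transform of an even, infinitely differentiable function on $\R^{d-p}$ with compact support, integral one and vanishing moments of orders $1,\dots,k-1$. Then $|1-\zeta(z)|\le C\min\{1,|z|\}^k$. Choose $\epsilon>0$ such that $|\epsilon\eta(w)|$ and $|\epsilon\eta(w)\zeta(z)|$ never exceed $1/2$. With $K=N^{1/(2\bar s+2\gamma)}$, define $\theta_1'$ and $\psi'$ by
\begin{align*}
\Phi_{\theta_1'}(w)&=\big(1+\epsilon\eta(w/K)\big)a(w),\\
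\Phi_{\psi'}(w,z)&=\big(1+\epsilon\eta(w/K)\zeta(z/K)\big)\Phi_\psi(w,z).
\end{align*}

Both multipliers take values in $[1/2,3/2]$. They are Fourier transforms of even signed measures with mass one, bounded total variation and support of diameter $O(1/K)$. Since $\eta(w)\zeta(z)$ is a Schwartz function, the derivatives of order $\alpha\ne0$ of the second multiplier at $\omega=(w,z)$ are bounded by
\[
CK^{-|\alpha|}(1+|\omega|/K)^{-|\alpha|}\le C(1+|\omega|)^{-|\alpha|}.
\]
Hence $(\theta_1',\theta_2,\psi)$ and $(\theta_1,\theta_2,\psi')$ belong to $\mathcal C$ for $A\ge A_0$ and large $N$.

We next show that
\begin{equation}\label{sep}
\|\theta_1'-\theta_1\|=\epsilon\|\eta(\cdot/K)a\|\asymp K^{-\bar s}.
\end{equation}
The upper bound follows from \eqref{smooth}. For $s\ge2$ the lower bound follows by integration over $|w|\le1$. For $s<2$ we choose a dyadic $L\in(c_0K/8,c_0K/4]$ and integrate over the set where $w_1\in B_L$ and $|w_j|\le1$ for $j\ge2$. For large $N$ we have $\eta(w/K)\ge c$ on this set. By Remark \ref{remex}(d), the integral of $|a|^2$ over it is at least $cK^{-2s}$. This proves \eqref{sep}.

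The Fourier transforms of the two regression functions differ by
\[
\epsilon\,\eta(w/K)a(w)\,\big(1-\zeta(z/K)\big)\Phi_{\theta_2}(z)\,\Phi_\psi(w,z).
\]
We use $\Phi_\psi(w,z)\le C(1+|z|)^{-\beta}$, \eqref{sep} and \eqref{tail}, and decompose the range of $z$ into dyadic shells. The squared norm of the difference is then at most
\[
CK^{-2\bar s}\Big(K^{-2k}+\sum_{R\text{ dyadic}}\min\{1,R/K\}^{2k}R^{-2\gamma}\Big)\le CK^{-2\bar s-2\gamma}=\frac CN.
\]
Thus the divergence \eqref{KL} is bounded. The error probabilities of any test between two laws with divergence $D$ have sum at least $e^{-D}/2$ [see \cite{tsybakov}, Chapter 2]. Every estimator therefore has risk at least $c\|\theta_1'-\theta_1\|^2\ge cN^{-\bar s/(\bar s+\gamma)}$ at one of the two triples.

\medskip\noindent\textbf{\emph{The term $N^{-2s/(2s+2\beta+p)}$:}}
Here $\psi$ is kept fixed as well, and the argument is the standard one. Let $\phi\ne0$ be infinitely differentiable with support in $(0,1)^p$, and let its moments of orders $0,\dots,\lfloor\beta\rfloor$ vanish. Put $J=\lceil N^{1/(2s+2\beta+p)}\rceil$ and consider
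\[
\theta_{1,\xi}(x)=\theta_1(x)+J^{-s}\sum_{j\in\{0,\dots,J-1\}^p}\xi_j\,\phi(Jx-j),\qquad\xi_j\in\{0,1\}.
\]
The perturbation is bounded and has integral zero. Its derivatives of any fixed order $l\ge0$ have norm at most $CJ^{l-s}$, so by interpolation its Sobolev norm of order $s$ is bounded. Hence (A3) and (A4) hold for $A\ge A_0$.

If $\xi$ and $\xi'$ differ in one coordinate, then $\|\theta_{1,\xi}-\theta_{1,\xi'}\|^2=J^{-2s-p}\|\phi\|^2$. The divergence \eqref{KL} is then at most
\[
CNJ^{-2s-2p}\int|w|^{-2\beta}|\Phi_\phi(w/J)|^2dw\le CNJ^{-2s-2\beta-p}\le C,
\]
where the integral is finite because of the vanishing moments. The $J^p$ perturbations have disjoint supports. Assouad's lemma [see \cite{tsybakov}, Chapter 2] therefore bounds the minimax risk from below by $cJ^pJ^{-2s-p}\ge cN^{-2s/(2s+2\beta+p)}$. Together with the previous bound this proves Theorem \ref{theo1}(b). \qed

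\end{document}
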